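\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Sm}{\mathcal{S}}

\title{\bf A Short Convergence Proof for Error Compensated\\ Loopless SVRG, Quartz, and SDCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error compensation lets distributed optimization methods communicate through biased compressors such as TopK. Qian, Dong, Richt\'arik and Zhang (2021) established the convergence rates of error compensated loopless SVRG (EC-LSVRG) in four settings, with a separate Lyapunov function for each. We give one short proof for all four, based on two observations. First, the input of the proximal operator, corrected by the stored error, takes exact stochastic subgradient steps. This makes the composite case as easy as the smooth case. Second, passing to the compression error is a contraction in the maximum of two mean-square seminorms. This gives the faster rates for scaled unbiased compressors without a second analysis. The proof covers every stepsize of the original theorems, and no constant in our bounds is larger. The second observation also leads to a single proof of the four theorems on error compensated Quartz and SDCA.
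\end{abstract}

\tableofcontents

\section{Introduction}

We are concerned with the distributed problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} P(x):=f(x)+\psi(x),\qquad
f:=\frac1n\sum_{\tau=1}^n f^{(\tau)},\qquad
f^{(\tau)}:=\frac1m\sum_{i=1}^m f^{(\tau)}_i .
\end{equation}
Node $\tau$ holds the smooth convex losses $f^{(\tau)}_1,\dots,f^{(\tau)}_m$, and the regularizer $\psi$ is proper, closed and convex. A minimizer $x^*$ is assumed to exist and is fixed throughout.

To save communication, the nodes send their messages through a \emph{contraction compressor}. This is a possibly random map $Q$ such that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:Q}
\E\|x-Q(x)\|^2\le(1-\delta)\|x\|^2\qquad\text{for all }x\in\R^d .
\end{equation}
With error compensation \citep{Seide14}, a node stores what the compressor dropped and adds it to its next message. The standard analysis follows the virtual iterate $x^k-e^k$, where $e^k$ is the average stored error \citep{Mania17,Stich18,Stich19}. For $\psi\equiv0$, \citet{Gorbunov20} combined it with variance reduction and obtained linear rates, using a second, unbiased compressor.

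\citet{QDRZ} needed only contraction compressors and allowed any $\psi$. They analysed error compensated versions of loopless SVRG \citep{Kovalev20}, Quartz \citep{Quartz} and SDCA \citep{SDCA}. We call their paper QDRZ. Later work accelerated these methods \citep{Qian23}, treated composite problems by switching to dual averaging \citep{Gao25}, and found tight rates for full-gradient error feedback on smooth problems \citep{Thomsen26}. These works concern other algorithms, and the original proof is the only proof of the theorems of QDRZ that we know.

\subsection{Contributions}

We reprove the convergence theorems of QDRZ, using only textbook facts about convex functions.

\subsubsection{Results for EC-LSVRG}

The main result of QDRZ consists of their Theorems 2.5, 2.6, 2.10 and 2.11. All four follow, with their explicit constants, from Theorem~\ref{th:main} below. Let $L_f$, $\bar L$ and $L$ be smoothness constants of $f$, $f^{(\tau)}$ and $f_i^{(\tau)}$, and let $P$ be $\mu$-strongly convex. Let $p$ be the probability of refreshing the reference point and $\delta_1$ the parameter of the second compressor of the method. Set
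\begin{equation}\label{eq:regime}
(\nu,\Lambda):=(1,\bar L)\quad\text{in general},\qquad\text{or}\qquad
(\nu,\Lambda):=(n,L_f)\quad\text{under Assumption~\ref{as:mean}}.
\end{equation}
For $p=O(\delta_1)$, the number of iterations needed for accuracy $\epsilon$ is
\begin{equation}\label{eq:complexity}
O\left(\Big(\frac1\delta+\frac1p+\frac{\mathcal L}{\mu}\Big)\ln\frac1\epsilon\right)\ \text{ if }\mu>0,
\qquad
O\left(\Big(\frac1p+\mathcal L\Big)\frac1\epsilon\right)\ \text{ if }\mu=0,
\end{equation}
where
\begin{align}
\mathcal L&=L_f+\frac Ln+\frac{(1-\delta)\Lambda}{\delta^2}+\frac{(1-\delta)L}{\nu\delta}
&&\text{in the composite case,}\label{eq:Lcomp}\\
\mathcal L&=L_f+\frac Ln+\frac{\sqrt{(1-\delta)L_f\Lambda}}{\delta}+\sqrt{\frac{(1-\delta)L_fL}{\nu\delta}}
&&\text{in the smooth case.}\label{eq:Lsmooth}
\end{align}

\subsubsection{What is simpler}

The original proof uses seven lemmas and four Lyapunov functions with four to six terms each (their Theorems 2.3, 2.4, 2.8 and 2.9), which are then summed separately. We bypass these intermediate results. Our proof has three short lemmas and one summation. Two changes make this possible.

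\paragraph{One identity for the composite and smooth cases.}
QDRZ subtract the error after the proximal step. Their virtual iterate then moves along a gradient at $x^k$ and a subgradient at $x^{k+1}$, and the latter depends on the current noise. So they must compare $f(x^{k+1})$ with $f(x^k)$ and control both $x^{k+1}-x^k$ and $e^{k+1}$, and they need another argument when $\psi\equiv0$. We subtract the error \emph{before} the proximal step. The resulting point moves along an unbiased subgradient of $P$ at $x^k$, and expanding one square handles both cases (Lemma~\ref{lm:step}).

\paragraph{One norm for both classes of compressors.}
Under Assumption~\ref{as:mean}, QDRZ couple a recursion for the average error to a recursion for the individual errors, as do \citet{ECLK}. They need such a pair for each compressor. We show that the maximum of the two quantities contracts by the same factor $1-\delta$ as in \eqref{eq:Q} (Lemma~\ref{lm:norm}). The faster rates then follow from the same lines as the general ones.

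\paragraph{Borrowed ideas.}
Without compression, the fact that the input of the proximal operator takes unbiased subgradient steps underlies the normal map method of \citet{Qiu23}, which builds on \citet{Robinson92}. \citet{Gao25} correct the error inside the proximal map of dual averaging. For $\psi\equiv0$, Lemma~\ref{lm:step} is the usual estimate of \citet{Stich19}. Summing the errors with slowly growing weights comes from that paper and from \citet{Gorbunov20}, and the variance bound is that of \citet{Xiao14}. For $\nu=1$, our error recursions and the constant $M$ below are those of QDRZ.

\subsubsection{Results for EC-Quartz and EC-SDCA}

Theorems 3.3--3.6 of QDRZ rest on seven further lemmas. We obtain all four from Lemma~\ref{lm:norm} and one inequality for the Lagrangian (Theorem~\ref{th:dual}). The concavity step in this argument is the usual one for dual coordinate ascent \citep{SDCA,Quartz}, and the parameters are those of QDRZ.

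\subsection{Compression methods}

Let $Q$ and $Q_1$ satisfy \eqref{eq:Q} with parameters $\delta$ and $\delta_1$. Each call uses fresh randomness. The following assumption is optional. It holds for RandK and for suitably scaled unbiased compressors.

\begin{assumption}\label{as:mean}
$\E[Q(x)]=\delta x$ and $\E[Q_1(x)]=\delta_1x$ for all $x$, and the nodes compress independently.
\end{assumption}

This is Assumption 1.3 of QDRZ. Independence is implicit there, and is used for the cross terms in their Lemma B.4.

A bold letter $\bm u=(u_1,\dots,u_n)$ denotes a tuple of square integrable random vectors, one per node. The plain letter $u=\frac1n\sum_\tau u_\tau$ denotes its average. Compressors act on tuples node by node. For $\nu\in\{1,n\}$ define
\[
\nrm{\bm u}_\nu^2:=\max\Big\{\E\|u\|^2,\ \frac1{\nu n}\sum_{\tau=1}^n\E\|u_\tau\|^2\Big\}.
\]
As a maximum of two seminorms, $\nrm{\cdot}_\nu$ obeys the triangle inequality. It has three more immediate properties.
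\begin{itemize}
\item[(N1)] $\E\|u\|^2\le\nrm{\bm u}_\nu^2\le\nrm{\bm u}_1^2=\frac1n\sum_\tau\E\|u_\tau\|^2$, by Jensen's inequality.
\item[(N2)] If $\E[\bm\xi\mid\bm u]=0$, then $\nrm{\bm u+\bm\xi}_\nu^2\le\nrm{\bm u}_\nu^2+\nrm{\bm\xi}_\nu^2$, because the cross terms vanish in both entries.
\item[(N3)] If the $\xi_\tau$ are conditionally independent and centered, then $\E\|\xi\|^2=\frac1n\nrm{\bm\xi}_1^2$, and so $\nrm{\bm\xi}_\nu^2=\frac1\nu\nrm{\bm\xi}_1^2$.
\end{itemize}

\begin{lemma}\label{lm:norm}
Let $\nu=1$, or let Assumption~\ref{as:mean} hold and $\nu=n$. Then
\begin{equation}\label{eq:contract}
\nrm{(I-Q)(\bm u)}_\nu^2\le(1-\delta)\nrm{\bm u}_\nu^2 .
\end{equation}
Consequently, if $\E[\bm\xi\mid\bm u,\bm v]=0$, then
\begin{align}
\nrm{(I-Q)(\bm u+\bm v+\bm\xi)}_\nu^2&\le\Big(1-\frac\delta2\Big)\nrm{\bm u}_\nu^2+(1-\delta)\Big(\frac2\delta\nrm{\bm v}_\nu^2+\nrm{\bm\xi}_\nu^2\Big),\label{eq:inside}\\
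\nrm{(I-Q)(\bm u)+\bm v+\bm\xi}_\nu^2&\le\Big(1-\frac\delta2\Big)\nrm{\bm u}_\nu^2+\frac2\delta\nrm{\bm v}_\nu^2+\nrm{\bm\xi}_\nu^2 .\label{eq:outside}
\end{align}
The same holds for $Q_1$ with $\delta_1$ in place of $\delta$.
\end{lemma}

\begin{proof}
Let $\bm u'=(I-Q)(\bm u)$. The second entry of the maximum contracts by \eqref{eq:Q}, which proves \eqref{eq:contract} for $\nu=1$. Under Assumption~\ref{as:mean} and given $\bm u$, the vectors $u'_\tau$ are independent with mean $(1-\delta)u_\tau$. By \eqref{eq:Q}, their variance is at most $\delta(1-\delta)\|u_\tau\|^2$. Hence
\begin{equation}\label{eq:convexcomb}
\E\|u'\|^2\le(1-\delta)\Big[(1-\delta)\,\E\|u\|^2+\delta\cdot\frac1{n^2}\sum_\tau\E\|u_\tau\|^2\Big].
\end{equation}
The bracket is a convex combination of the two entries of $\nrm{\bm u}_n^2$, so \eqref{eq:contract} holds for $\nu=n$ too. Now \eqref{eq:inside} and \eqref{eq:outside} follow from \eqref{eq:contract}, (N2), the triangle inequality, and
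\[
\big(\sqrt{1-\delta}\,s+t\big)^2\le\frac{1-\delta}{1-\delta/2}\,s^2+\frac2\delta t^2\le\Big(1-\frac\delta2\Big)s^2+\frac2\delta t^2 . \qedhere
\]
\end{proof}

Inequality \eqref{eq:convexcomb} also appears in the proof of Lemma B.4 of QDRZ. There $(1-\delta)^2$ is at once replaced by $1-\delta$, which loses the convex combination.

\section{Error Compensated L-SVRG}\label{sec:lsvrg}

EC-LSVRG has a stepsize $\eta>0$ and a probability $p\in(0,1]$. It starts from $x^0=w^0$, $e^0_\tau=0$ and arbitrary shifts $h^0_\tau$. In iteration $k$, each node $\tau$ draws its own index $i\in\{1,\dots,m\}$, uniformly and independently, and computes
\begin{align*}
g^k_\tau&=\nabla f^{(\tau)}_i(x^k)-\nabla f^{(\tau)}_i(w^k)+\nabla f^{(\tau)}(w^k)-h^k_\tau, &
y^k_\tau&=Q(e^k_\tau+\eta g^k_\tau),\\
h^{k+1}_\tau&=h^k_\tau+Q_1\big(\nabla f^{(\tau)}(w^k)-h^k_\tau\big), &
e^{k+1}_\tau&=e^k_\tau+\eta g^k_\tau-y^k_\tau .
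\end{align*}
The compressed vectors are exchanged, so all nodes know the averages $y^k$ and $h^k$. They set
\[
x^{k+1/2}=x^k-y^k-\eta h^k,\qquad
x^{k+1}=\prox_{\eta\psi}(x^{k+1/2}):=\arg\min_x\Big\{\eta\psi(x)+\frac12\|x-x^{k+1/2}\|^2\Big\}.
\]
Finally, an independent shared coin sets $w^{k+1}=x^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise.

\begin{assumption}\label{as:smooth}
Each $f_i^{(\tau)}$ is convex. The functions $f_i^{(\tau)}$, $f^{(\tau)}$ and $f$ have Lipschitz gradients with positive constants $L$, $\bar L$ and $L_f$. The objective $P$ is $\mu$-strongly convex, where $0\le\mu\le L_f$.
\end{assumption}

This covers Assumption 2.2 of QDRZ, where $\psi$ is strongly convex, and their Assumption 2.7, where $f$ is. With $(\nu,\Lambda)$ as in \eqref{eq:regime}, define
\[
\sigma:=\frac p{\delta_1}\Big(1+\frac{2p}{\delta_1}\Big),\qquad
M:=\frac{1-\delta}{\delta}\Big(\frac{4\Lambda}\delta+\frac L\nu+\frac{16\sigma\Lambda}\delta\Big),\qquad
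H:=\frac1n\sum_{\tau=1}^n\|\nabla f^{(\tau)}(x^0)-h^0_\tau\|^2,
\]
and write $G_k:=\E[P(x^k)-P(x^*)]$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:smooth} hold, together with one of the following:
\begin{itemize}
\item[(a)] $\eta\,(4L_f+10L/n+80M)\le1$. In this case set $c=1$.
\item[(b)] $\psi\equiv0$, $\eta\,(4L_f+20L/n)\le1$ and $400\eta^2L_fM\le1$. In this case set $c=2$.
\end{itemize}
Let $0\le\rho\le\min\{\frac{\mu\eta}2,\frac\delta4,\frac{\delta_1}4,\frac p4\}$, $q=1-\rho$, $W_K=\sum_{k=0}^Kq^{-k}$ and $\bar x^K=\frac1{W_K}\sum_{k=0}^Kq^{-k}x^k$. Then for all $K\ge0$,
\begin{equation}\label{eq:main}
\E[P(\bar x^K)-P(x^*)]\le\frac c{W_K}\left(\frac{\|x^0-x^*\|^2}\eta+\Big(2+\frac2{3p}\Big)G_0+\frac H{10\Lambda p}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lsvrg}. The rest of this section checks that the theorem contains those of QDRZ. Part (i) of each of their theorems bounds $\E[P(\bar x^K)-P(x^*)]$ by
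\begin{align}
&\frac{q^K}{1-q^{K+1}}\Big(c_1\mu\|x^0-x^*\|^2+c_2G_0+c_3\frac H\Lambda\Big)&&\text{if }\mu>0,\label{eq:form1}\\
&\frac1{K+1}\Big(c_4\frac{\|x^0-x^*\|^2}\eta+c_5\frac{G_0}p+c_6\frac H{\Lambda p}\Big)&&\text{if }\mu=0.\label{eq:form2}
\end{align}
Our bound has the same form, since $1/W_K=\rho q^K/(1-q^{K+1})$ for $\rho>0$ and $W_K=K+1$ for $\rho=0$. Table~\ref{tab} compares the constants. Part (ii) of each theorem is the complexity \eqref{eq:complexity}, which follows once $1/\eta=O(\mathcal L)$ and $p=O(\delta_1)$. Indeed, if $C_0$ is the bracket in \eqref{eq:form1} and $\epsilon\le C_0$, then \eqref{eq:form1} is at most $\epsilon$ for $K\ge\rho^{-1}\ln(2C_0/\epsilon)$.

\begin{table}[ht]
\centering
\begin{tabular}{llcccccc}
\toprule
& $(\nu,\Lambda)$ & $c_1$ & $c_2$ & $c_3$ & $c_4$ & $c_5$ & $c_6$\\
\midrule
QDRZ, Theorem 2.5 & $(1,\bar L)$ & $1/2$ & $1/2$ & $1/40$ & $9/8$ & $8/3$ & $1/10$\\
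QDRZ, Theorem 2.6 & $(n,L_f)$ & $1/2$ & $1/2$ & $3/10$ & $9/8$ & $8/3$ & $6/5$\\
Theorem~\ref{th:main}(a) & both & $1/3$ & $1/3$ & $1/40$ & $1$ & $8/3$ & $1/10$\\
\midrule
QDRZ, Theorem 2.10 & $(1,\bar L)$ & $9$ & $2$ & $1/15$ & $18$ & $6$ & $1/3$\\
QDRZ, Theorem 2.11 & $(n,L_f)$ & $18$ & $5$ & $2$ & $36$ & $18$ & $6$\\
Theorem~\ref{th:main}(b) & both & $1$ & $4/3$ & $1/20$ & $2$ & $16/3$ & $1/5$\\
\bottomrule
\end{tabular}
\caption{Constants in \eqref{eq:form1} and \eqref{eq:form2}, for the same stepsizes and averaging weights. The bounds in Theorem 2.6 of QDRZ also contain a positive multiple of $\|\nabla f(x^0)\|^2$, which we do not need.}
\label{tab}
\end{table}

\subsection{Composite case of EC-LSVRG}

Theorem 2.5 of QDRZ requires $1/\eta\ge4L_f+42L/n+105M$. The condition in their Theorem 2.6 implies
\[
\frac1\eta\ge4L_f+\frac{42L}n+\frac{1-\delta}\delta\Big(\frac{418L_f}\delta+\frac{1349L}n+\frac{1671\sigma L_f}\delta\Big).
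\]
Thus (a) holds in both theorems. Both use $\rho=\min\{\frac{\mu\eta}3,\frac\delta4,\frac{\delta_1}4,\frac p4\}$. Since $\mu\eta\le\frac14$, we have $\rho(2+\frac2{3p})\le\frac16+\frac16$, and the third row of Table~\ref{tab} follows. For $p=O(\delta_1)$, their largest stepsizes and ours satisfy $1/\eta=O(\mathcal L)$ with $\mathcal L$ as in \eqref{eq:Lcomp}. Here, as in QDRZ, one takes $\bar L\le nL_f$, which is always possible (see Appendix~\ref{app:lsvrg}).

\subsection{Smooth case of EC-LSVRG}

Theorems 2.10 and 2.11 of QDRZ require $1/\eta\ge4L_f+33L/n$. Their other conditions bound the three terms of $\eta^2L_fM$ one by one and give
\[
\eta^2L_fM\le\frac4{60^2}+\frac1{64^2}+\frac{16}{120^2}<\frac1{400}.
\]
Thus (b) holds. Both theorems use the largest $\rho$ allowed in Theorem~\ref{th:main}, and $2+\frac2{3p}\le\frac8{3p}$ gives the last row of Table~\ref{tab}. For $p=O(\delta_1)$, the largest stepsizes satisfy $1/\eta=O(\mathcal L)$ with $\mathcal L$ as in \eqref{eq:Lsmooth}. When $\nu=n$, the last term of \eqref{eq:Lsmooth} is at most $\sqrt{1-\delta}\,L_f/\delta+L/n$ and can be dropped, as it is in their Theorem 2.11.

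\section{Error Compensated Quartz and Error Compensated SDCA}\label{sec:dual}

Let $N=mn$, and let $j=(i,\tau)$ range over all data points. The two methods solve the primal and dual problems with objectives
\[
P(x)=\frac1N\sum_j\phi_j(A_j^\top x)+\lambda g(x),\qquad
D(\alpha)=-\frac1N\sum_j\phi_j^*(-\alpha_j)-\lambda g^*\Big(\frac1{\lambda N}\sum_jA_j\alpha_j\Big).
\]
The data matrices $A_j$ enter the rates through the spectral norms
\[
R^2=\Big\|\frac1N\sum_jA_jA_j^\top\Big\|,\qquad
\bar R^2=\max_\tau\Big\|\frac1m\sum_iA_{i\tau}A_{i\tau}^\top\Big\|\le nR^2,\qquad
R_m=\max_j\|A_j\|.
\]

\begin{assumption}\label{as:dual}
Each $\phi_j$ is convex with a $\frac1\gamma$-Lipschitz gradient, $g$ is proper, closed and $1$-strongly convex, and $0<\lambda\le R^2/\gamma$.
\end{assumption}

The methods start from $x^0$, $\alpha^0$, $u^0=\frac1{\lambda N}\sum_jA_j\alpha_j^0$ and $e^0_\tau=0$. Given a parameter $\theta>0$, iteration $k$ first sets
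\[
x^{k+1}=(1-\theta)x^k+\theta\nabla g^*(u^k)\quad\text{(EC-Quartz)},\qquad
x^{k+1}=\nabla g^*(u^k)\quad\text{(EC-SDCA)}.
\]
Each node $\tau$ then draws one of its own indices $j$, uniformly and independently, and computes
\begin{align*}
\alpha_j^{k+1}&=(1-\theta m)\alpha_j^k-\theta m\nabla\phi_j(A_j^\top x^{k+1}), &
v^k_\tau&=\tfrac1{\lambda m}A_j(\alpha_j^{k+1}-\alpha_j^k),\\
y^k_\tau&=Q(e^k_\tau+v^k_\tau), &
e^{k+1}_\tau&=e^k_\tau+v^k_\tau-y^k_\tau .
\end{align*}
The other blocks of $\alpha$ do not change, and $u^{k+1}=u^k+y^k$.

Put $a_1=(1-\delta)(2\bar R^2+\delta R_m^2)$ and $a_2=(1-\delta)(2R^2+\delta R_m^2/n)+8a_1/n$. Define
\[
(a,\mathcal E_k):=\big(a_1,\ \nrm{\bm e^k}_1^2\big)\ \text{ in general},\quad\text{or}\quad
(a,\mathcal E_k):=\Big(a_2,\ \nrm{\bm e^k}_n^2+\frac8n\nrm{\bm e^k}_1^2\Big)\ \text{ under Assumption~\ref{as:mean}}.
\]
The two terms with the factor $8/n$ serve only to match the statements of QDRZ. The proof also works without them.

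\begin{theorem}\label{th:dual}
Let Assumption~\ref{as:dual} hold, let $\delta<1$, and let $\theta>0$ satisfy
\begin{equation}\label{eq:theta}
\Big(R^2+\frac{R_m^2}n\Big)+\frac{4R\sqrt a}\delta+\frac{4\theta a}{\delta^2}\le\Gamma:=\lambda\gamma\Big(\frac1\theta-m\Big).
\end{equation}
Set $q=1-\min\{\theta,\delta/4\}$ and $C=\lambda(R/\sqrt a+2\theta/\delta)$.
\begin{itemize}
\item[(i)] EC-Quartz satisfies $\E[P(x^k)-D(\alpha^k)]+C\mathcal E_k\le q^k\big(P(x^0)-D(\alpha^0)\big)$.
\item[(ii)] EC-SDCA satisfies $\E[P(x^*)-D(\alpha^k)]+C\mathcal E_k\le q^k\big(P(x^*)-D(\alpha^0)\big)$. Moreover, the average $\bar x^K$ of $x^1,\dots,x^K$ with weights proportional to $q^{-k}$ satisfies
\[
\E[P(\bar x^K)-P(x^*)]\le\frac{q^K}{1-q^K}\big(P(x^*)-D(\alpha^0)\big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:dual}. The theorem contains Theorems 3.3--3.6 of QDRZ. Their $\theta$ is the largest one for which each of the three terms on the left of \eqref{eq:theta} is at most $\Gamma/3$. Their Lyapunov functions add to the same gaps (note that $P(x^*)=\max D$) the term $\frac Cn\sum_\tau\|e_\tau^k\|^2$, or, under Assumption~\ref{as:mean}, the term $C\big(\|e^k\|^2+\frac{8(1-\delta)}{n^2}\sum_\tau\|e_\tau^k\|^2\big)$. In each case its expectation is at most $C\mathcal E_k$. Since $\lambda\gamma\le R^2$, this $\theta$ gives the complexity
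\[
O\left(\Big(\frac1\delta+m+\frac{R^2+R_m^2/n}{\lambda\gamma}+\frac{R\sqrt a}{\delta\lambda\gamma}\Big)\ln\frac1\epsilon\right).
\]
Their two formulas follow by inserting $a_1$, or by using $R\sqrt{a_2}/\delta=O(\sqrt{1-\delta}\,R^2/\delta+R_m^2/n)$.

\appendix
\part*{Appendix}

\section{Proofs for EC-LSVRG}\label{app:lsvrg}

\subsection{Lemmas}

We work under the hypotheses of Theorem~\ref{th:main} and write $\nrm{\cdot}=\nrm{\cdot}_\nu$. We may assume $G_0<\infty$. All iterates are square integrable, by induction. Split the local direction as $\bm g^k=\bm\Delta^k+\bm r^k+\bm\xi^k$, where
\[
\Delta^k_\tau=\nabla f^{(\tau)}(x^k)-\nabla f^{(\tau)}(w^k),\qquad
r^k_\tau=\nabla f^{(\tau)}(w^k)-h^k_\tau,
\]
and $\xi^k_\tau=\nabla f_i^{(\tau)}(x^k)-\nabla f_i^{(\tau)}(w^k)-\Delta^k_\tau$ is the sampling noise. Given the past, the $\xi^k_\tau$ are independent and centered. Put
\[
b^k=\nabla f(x^k)-\nabla f(x^*),\qquad G_k^w=\E[P(w^k)-P(x^*)],\qquad T_k=G_k+G_k^w .
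\]

Let $B_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. For a differentiable convex $\varphi$, the following are equivalent \citep[Theorem 2.1.5]{Nesterov04}: $\nabla\varphi$ is $\ell$-Lipschitz; $B_\varphi(x,y)\le\frac\ell2\|x-y\|^2$ for all $x,y$; and
\begin{equation}\label{eq:coco}
\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2\ell B_\varphi(x,y)\qquad\text{for all }x,y.
\end{equation}
In particular, $f^{(\tau)}$ is $nL_f$-smooth, because $B_{f^{(\tau)}}\le nB_f$. By \eqref{eq:coco},
\[
\|\nabla\varphi(x)-\nabla\varphi(w)\|^2\le4\ell\big(B_\varphi(x,x^*)+B_\varphi(w,x^*)\big).
\]
Also $B_f(x,x^*)\le P(x)-P(x^*)$, since $-\nabla f(x^*)\in\partial\psi(x^*)$. Apply these bounds to $f$, $f^{(\tau)}$ and $f_i^{(\tau)}$ and average. For the noise, bound the variance by the second moment and use (N3). This gives
\begin{equation}\label{eq:moments}
\E\|b^k\|^2\le2L_fG_k,\qquad
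\nrm{\bm\Delta^k}^2\le4\Lambda T_k,\qquad
\nrm{\bm\xi^k}^2\le\frac{4L}\nu T_k,\qquad
\E\|\xi^k\|^2\le\frac{4L}nT_k .
\end{equation}

For $k\ge1$, our virtual iterate and its mean square distance to $x^*$ are
\[
\hat x^k:=x^{k-1/2}-e^k+\eta\nabla f(x^*),\qquad V_k:=\E\|\hat x^k-x^*\|^2 .
\]
The constant shift is there because $x^*=\prox_{\eta\psi}(x^*-\eta\nabla f(x^*))$.

\begin{lemma}\label{lm:step}
We have $V_1\le\|x^0-x^*\|^2$, and for $k\ge1$,
\[
V_{k+1}\le qV_k-(2-\kappa_1)\eta G_k+\kappa_2\nrm{\bm e^k}^2+\frac{4\eta^2L}nT_k,
\]
where $(\kappa_1,\kappa_2)=(4\eta L_f,\,2)$ in case (a) and $(\kappa_1,\kappa_2)=(\frac12+2\eta L_f,\,5\eta L_f)$ in case (b).
\end{lemma}

\begin{proof}
Since $y^k+e^{k+1}=e^k+\eta g^k$ and $g^k+h^k=\nabla f(x^k)+\xi^k$, we have
\begin{equation}\label{eq:next}
\hat x^{k+1}=x^k-(e^k+\eta b^k)-\eta\xi^k\qquad(k\ge0).
\end{equation}
At $k=0$, both $e^0$ and $\xi^0$ vanish. Adding \eqref{eq:coco} for $(x^0,x^*)$ and $(x^*,x^0)$ gives $\|b^0\|^2\le L_f\langle b^0,x^0-x^*\rangle$. As $\eta L_f\le\frac14$, this yields $V_1=\|x^0-x^*-\eta b^0\|^2\le\|x^0-x^*\|^2$.

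Now let $k\ge1$. By optimality in the proximal step, $s^k:=\nabla f(x^k)+(x^{k-1/2}-x^k)/\eta$ belongs to $\partial P(x^k)$. The definition of $\hat x^k$ reads
\begin{equation}\label{eq:now}
\hat x^k=x^k-(e^k+\eta b^k)+\eta s^k .
\end{equation}
Thus $\hat x^{k+1}=\hat x^k-\eta(s^k+\xi^k)$, and $s^k$ is determined before $\xi^k$ is drawn. Subtract $x^*$ from \eqref{eq:next} and \eqref{eq:now} and expand the squares:
\begin{equation}\label{eq:identity}
V_{k+1}=V_k-2\eta\,\E\langle s^k,x^k-x^*\rangle+\eta^2\E\|\xi^k\|^2+\E\big[\|e^k+\eta b^k\|^2-\|\hat x^k-x^k\|^2\big].
\end{equation}
Strong convexity of $P$ gives
\[
2\langle s^k,x^k-x^*\rangle-2\big(P(x^k)-P(x^*)\big)\ge\mu\|x^k-x^*\|^2\ge\frac\mu2\|\hat x^k-x^*\|^2-\mu\|\hat x^k-x^k\|^2 .
\]
In particular $G_k$ is finite. With \eqref{eq:moments} and $\rho\le\mu\eta/2$, identity \eqref{eq:identity} becomes
\[
V_{k+1}\le qV_k-2\eta G_k+\frac{4\eta^2L}nT_k+\E J,\qquad
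J:=\|e^k+\eta b^k\|^2-(1-\eta\mu)\|\hat x^k-x^k\|^2 .
\]
In case (a), drop the negative term to get $J\le2\|e^k\|^2+2\eta^2\|b^k\|^2$. In case (b) we have $\hat x^k-x^k=-e^k$, so Young's inequality and $\mu\le L_f$ give
\[
J=\eta\mu\|e^k\|^2+2\eta\langle e^k,b^k\rangle+\eta^2\|b^k\|^2\le5\eta L_f\|e^k\|^2+\Big(\frac\eta{4L_f}+\eta^2\Big)\|b^k\|^2 .
\]
In both cases, \eqref{eq:moments} and (N1) give $\E J\le\kappa_2\nrm{\bm e^k}^2+\kappa_1\eta G_k$.
\end{proof}

Fix $K$, and write $\Sm[X_k]=\sum_{k=0}^Kq^{-k}X_k$ for a sequence $(X_k)$.

\begin{lemma}\label{lm:sums}
We have
\[
\Sm[T_k]\le\frac73\Sm[G_k]+\frac4{3p}G_0,\qquad
\Sm\big[\nrm{\bm e^k}^2\big]\le16\eta^2M\Big(\Sm[T_k]+\frac H{4\Lambda p}\Big).
\]
\end{lemma}

\begin{proof}
Let $\chi\in\{0,1\}$ be the coin of iteration $k$, with mean $p$ and variance at most $p$. The updates read
\[
\bm r^{k+1}=(I-Q_1)(\bm r^k)+p\bm\Delta^k+(\chi-p)\bm\Delta^k,\qquad
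\bm e^{k+1}=(I-Q)\big(\bm e^k+\eta(\bm\Delta^k+\bm r^k)+\eta\bm\xi^k\big).
\]
Apply \eqref{eq:outside} to the first and \eqref{eq:inside} to the second, and use \eqref{eq:moments}. Together with the update of $w^k$, this gives
\begin{align*}
G^w_{k+1}&=(1-p)G^w_k+pG_k,\\
\nrm{\bm r^{k+1}}^2&\le\Big(1-\frac{\delta_1}2\Big)\nrm{\bm r^k}^2+4\delta_1\sigma\Lambda T_k,\\
\nrm{\bm e^{k+1}}^2&\le\Big(1-\frac\delta2\Big)\nrm{\bm e^k}^2+4(1-\delta)\eta^2\Big(\frac1\delta\nrm{\bm r^k}^2+\Big(\frac{4\Lambda}\delta+\frac L\nu\Big)T_k\Big).
\end{align*}
Each line has the form $X_{k+1}\le(1-t)X_k+Y_k$ with $X_k\ge0$, that is, $(t-\rho)X_k\le qX_k-X_{k+1}+Y_k$. After multiplication by $q^{-k}$ this telescopes to
\[
(t-\rho)\,\Sm[X_k]\le X_0+\Sm[Y_k].
\]
In the three lines, $t-\rho$ is at least $3p/4$, $\delta_1/4$ and $\delta/4$, and $X_0$ is at most $G_0$, $H$ and $0$. The first line gives the first claim. The second gives $\Sm[\nrm{\bm r^k}^2]\le4H/\delta_1+16\sigma\Lambda\,\Sm[T_k]$. The third then gives
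\[
\Sm\big[\nrm{\bm e^k}^2\big]\le16\eta^2\Big(M\,\Sm[T_k]+\frac{4(1-\delta)}{\delta^2\delta_1}H\Big).
\]
The second claim follows because $M\ge16(1-\delta)\Lambda p/(\delta^2\delta_1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Put $\omega=4\eta L/n+16\kappa_2\eta M$. Multiply the recursion of Lemma~\ref{lm:step} by $q^{-k}/\eta$, sum over $1\le k\le K$, and apply Lemma~\ref{lm:sums}:
\[
(2-\kappa_1)\big(\Sm[G_k]-G_0\big)\le\frac{\|x^0-x^*\|^2}\eta+\omega\Big(\frac73\Sm[G_k]+\frac4{3p}G_0+\frac H{4\Lambda p}\Big).
\]
In case (a),
\[
\kappa_1+\tfrac52\omega=\eta\,(4L_f+10L/n+80M)\le1 .
\]
In case (b), we have $\kappa_1\ge\frac12$ and
\[
\kappa_1+\tfrac52\omega=\tfrac12+\eta\,(2L_f+10L/n)+200\eta^2L_fM\le\tfrac32 .
\]
So in both cases $\omega\le\frac25$ and $2-\kappa_1-\frac73\omega\ge\frac1c$. Therefore
\[
\frac1c\,\Sm[G_k]\le\frac{\|x^0-x^*\|^2}\eta+\Big(2+\frac2{3p}\Big)G_0+\frac H{10\Lambda p}.
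\]
By convexity, $\E[P(\bar x^K)-P(x^*)]\le\Sm[G_k]/W_K$, which proves \eqref{eq:main}. \qed

\section{Proofs for EC-Quartz and EC-SDCA}\label{app:dual}

\subsection{A lemma}

We work under the hypotheses of Theorem~\ref{th:dual}, and may assume that the initial gap is finite. Under Assumption~\ref{as:dual}, each $\phi_j^*$ is $\gamma$-strongly convex and $\nabla g^*$ is $1$-Lipschitz. The Lagrangian
\[
\ell(x,\alpha)=\lambda g(x)-\frac1N\sum_j\big(\phi_j^*(-\alpha_j)+\langle A_j\alpha_j,x\rangle\big)
\]
satisfies $D(\alpha)\le\ell(x,\alpha)\le P(x)$ by the Fenchel--Young inequality. Fix $k$, and put
\[
z=\nabla g^*(u^k),\qquad\beta_j=-\nabla\phi_j(A_j^\top x^{k+1}).
\]
Both are determined before the sampling in iteration $k$. The equality case of Fenchel--Young gives $\ell(x^{k+1},\beta)=P(x^{k+1})$.

\begin{lemma}\label{lm:dual}
Both methods satisfy
\[
-\E D(\alpha^{k+1})+C\mathcal E_{k+1}\le-(1-\theta)\,\E D(\alpha^k)-\theta\,\E\ell(z,\beta)+\Big(1-\frac\delta4\Big)C\mathcal E_k .
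\]
\end{lemma}

\begin{proof}
Let $Z=\frac{\theta^2}{\lambda^2N}\sum_j\E\|\beta_j-\alpha_j^k\|^2$. We have $v^k_\tau=\frac\theta\lambda A_j(\beta_j-\alpha_j^k)$, where $j$ is the index drawn by node $\tau$. Write $\bm v^k=\bm b+\bm\xi$, where $b_\tau=\frac\theta{\lambda m}\sum_iA_{i\tau}(\beta_{i\tau}-\alpha^k_{i\tau})$ is the conditional mean. The definitions of $R$, $\bar R$ and $R_m$ give
\[
\E\|b\|^2\le R^2Z,\qquad\nrm{\bm b}_1^2\le\bar R^2Z,\qquad\nrm{\bm\xi}_1^2\le R_m^2Z .
\]
Since $\bar R^2\le nR^2$, also $\nrm{\bm b}_n^2\le R^2Z$. Hence \eqref{eq:inside} and (N3), applied to each norm in $\mathcal E_k$, yield
\begin{equation}\label{eq:dualerror}
\mathcal E_{k+1}\le\Big(1-\frac\delta2\Big)\mathcal E_k+\frac a\delta Z .
\end{equation}

With probability $1/m$, block $j$ moves the fraction $\theta m$ of the way to $\beta_j$, and $\theta m<1$ by \eqref{eq:theta}. The function $\ell(z,\cdot)$ is separable and $\frac\gamma N$-strongly concave. The expected gain from strong concavity in block $j$ is therefore at least $\frac\gamma{2N}\theta(1-\theta m)\E\|\beta_j-\alpha_j^k\|^2$, and
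\begin{equation}\label{eq:concave}
\E\ell(z,\alpha^{k+1})\ge(1-\theta)\,\E\ell(z,\alpha^k)+\theta\,\E\ell(z,\beta)+\frac\lambda2\Gamma Z .
\end{equation}

It remains to pass from $\ell$ to $D$. The updates preserve the identity $u^k+e^k=\frac1{\lambda N}\sum_jA_j\alpha_j^k$. With $F(e):=g^*(u^k+e)+g(z)-\langle u^k+e,z\rangle$, it follows that
\[
\ell(z,\alpha^k)-D(\alpha^k)=\lambda F(e^k),\qquad
\ell(z,\alpha^{k+1})-D(\alpha^{k+1})=\lambda F(e^k+v^k).
\]
The function $F$ is $1$-smooth, with $F(0)=0$ and $\nabla F(0)=0$. So $F(e)\le\frac12\|e\|^2$ and $\|\nabla F(e)\|\le\|e\|$. By smoothness and Young's inequality with $t=\delta R/(2\sqrt a)$,
\begin{align*}
\E\big[F(e^k+v^k)-(1-\theta)F(e^k)\big]
&\le\E\Big[\theta F(e^k)+\langle\nabla F(e^k),b\rangle+\frac12\|v^k\|^2\Big]\\
&\le\frac{\theta+t}2\,\mathcal E_k+\frac12\Big(\frac{R^2}t+R^2+\frac{R_m^2}n\Big)Z .
\end{align*}
Insert this into \eqref{eq:concave} and add $C$ times \eqref{eq:dualerror}. Since $\lambda(\theta+t)/2=C\delta/4$, we obtain the claimed inequality with the extra term
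\[
\frac\lambda2\Big(R^2+\frac{R_m^2}n+\frac{4R\sqrt a}\delta+\frac{4\theta a}{\delta^2}-\Gamma\Big)Z
\]
on the right. This term is nonpositive by \eqref{eq:theta}.
\end{proof}

\subsection{Proof of Theorem \ref{th:dual}}

(i) For EC-Quartz, $x^{k+1}=(1-\theta)x^k+\theta z$. Convexity of $\ell(\cdot,\beta)$ gives
\[
P(x^{k+1})=\ell(x^{k+1},\beta)\le(1-\theta)P(x^k)+\theta\ell(z,\beta).
\]
Adding its expectation to Lemma~\ref{lm:dual} shows that $\E[P(x^k)-D(\alpha^k)]+C\mathcal E_k$ contracts by the factor $q$ in each iteration. Finally, $\mathcal E_0=0$.

(ii) For EC-SDCA, $z=x^{k+1}$, so $\ell(z,\beta)=P(x^{k+1})$. With $\Psi_k=\E[P(x^*)-D(\alpha^k)]+C\mathcal E_k\ge0$, Lemma~\ref{lm:dual} gives
\[
\Psi_{k+1}+\theta\,\E[P(x^{k+1})-P(x^*)]\le q\Psi_k .
\]
Hence $\Psi_k\le q^k\Psi_0$, and telescoping gives $\theta\sum_{k=1}^Kq^{-k}\,\E[P(x^k)-P(x^*)]\le\Psi_0$. Since $\theta\ge1-q$, we have $\theta\sum_{k=1}^Kq^{-k}\ge q^{-K}-1$. Convexity of $P$ completes the proof. \qed

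\end{document}
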